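# Exact Minimax Rates for Dirichlet Mixtures of Normals by Prior Mass Doubling

Claude

*Autonomous unpublished manuscript*

We consider a univariate normal location mixture with known variance, whose mixing distribution lies in a bounded interval and has at most $d\le\infty$ atoms. The prior is the $N$-component Dirichlet prior with weight parameters $\alpha/N$, or its Dirichlet process limit. The base density has Gaussian or lighter tails and is bounded below on a larger interval. We show that if $N\ge\log n$, and in particular for the Dirichlet process, the posterior risk in squared Hellinger distance is $O(\min\{d,\log n/\log\log n\}/n)$, uniformly in the mixing distribution. This is the minimax rate for every $d$, so the posterior pays nothing in rate for not knowing $d$. For fixed $N$ and a compactly supported base density we find a sharp threshold. The risk is uniformly $O(1/n)$ over $N$-component mixtures if $\alpha<N/(2N-2)$, and at least a factor $\log n$ is lost if $\alpha>N/(2N-2)$. The upper bounds rest on doubling inequalities for the prior mass of Hellinger balls.

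KEY WORDS: Adaptation; Dirichlet process; Gauss quadrature; Hankel determinant; Overfitted mixture; Posterior contraction.

## 1. INTRODUCTION

Consider estimating the density
$$f_0(x)=f_{Q_0}(x)=\int\phi(x-y)\,Q_0(dy)$$
from iid observations $X_1,\dots,X_n$, where $\phi$ is the standard normal density. The number of atoms of $Q_0$ is unknown and may be infinite. Ishwaran, James and Sun (2001), hereafter IJS, proposed a prior with $N$ components that was meant to work whether $N$ is a tight or a very conservative bound for this number. They argued that its posterior should attain the optimal frequentist rates. In their Remark 7 they asked what happens when the complexity is unbounded, and conjectured that the density then cannot be estimated at the parametric rate.

Logarithms are the whole issue in this question, since all the rates involved are $n^{-1/2}$ up to a power of $\log n$. Theorem 2 of IJS states a Kolmogorov rate $K_nn^{-1/2}$ at a fixed $Q_0$, for any $K_n\to\infty$. Its proof, however, needs a sequence $\epsilon_n$ with $\log\epsilon_n=o(K_n^2)$ and $n\epsilon_n=o(K_n^2)$, which exists only if $K_n^2/\log n\to\infty$. For the Dirichlet process, Ghosal and van der Vaart (2001) obtained squared Hellinger rates of $(\log n)^2/n$ at best, and the same rate appears in Ignatiadis and Kankanala (2026). The rates of Ohn and Lin (2023) for a growing number of components also carry logarithms. Finer analyses by Rousseau and Mengersen (2011), Hairault, Robert and Rousseau (2022) and Ascolani (2026) concern a fixed finite $Q_0$. Exact rates have recently been found for the nonparametric maximum likelihood estimator over sub-Gaussian mixing distributions; see Wang and Li (2026), who credit the univariate case to Hundrieser and Manole. We know of no corresponding result for the Dirichlet process posterior.

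Here we determine the exact rate for boundedly supported $Q_0$. With a conservative $N$ the posterior is minimax for all $d$ at once. With a tight $N$ it need not be, and over mixtures with $N$ components we find the value of $\alpha$ at which optimality is lost.

### 1.1 Parameter Spaces and Priors

Fix $0<L_0<L$. Let $\mathcal Q(d)$ be the distributions on $[-L_0,L_0]$ with at most $d$ atoms, and let $\mathcal Q(\infty)$ be all distributions on this interval. The prior $\mathcal P_N$ is the law of
$$Q=\sum_{j=1}^NW_j\delta_{Z_j},\qquad (W_1,\dots,W_N)\sim\text{Dirichlet}(a,\dots,a),\qquad a=\alpha/N,$$
where $\alpha>0$ is fixed and the $Z_j$ are iid $H$, independent of the weights. As $N\to\infty$ it converges weakly to the Dirichlet process $\mathcal P_\infty=\mathrm{DP}(\alpha H)$ (Ishwaran and Zarepour 2002). We assume throughout that $H$ has a density $h$ such that, for some $b>0$,
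$$h(y)\le b^{-1}e^{-by^2}\ \text{ for all }y,\qquad h(y)\ge b\ \text{ for }|y|\le L. \tag{1}$$
Every normal distribution qualifies, as does the uniform distribution on $[-L,L]$.

The posterior is $\Pi_n$, and $E_0$ is expectation under $f_0$. For finite measures $\mu,\mu'$ put
$$\rho(\mu,\mu')=\|\sqrt{f_\mu}-\sqrt{f_{\mu'}}\|_2,\qquad \rho(\mu)=\rho(\mu,Q_0).$$
We also write $r(x)=\log x/\log\log x$ for $x\ge16$.

### 1.2 Ratios of Prior Masses

The usual route to a rate is a lower bound for the prior mass of a small ball around $f_0$. That mass is polynomially small in $n$ even when $d=1$, so this route always loses a logarithm. Ghosal, Ghosh and van der Vaart (2000, Theorem 2.4) showed that it is enough to control local entropy and *ratios* of prior masses. Such ratios are easy to compute in regular parametric models. In a mixture, atoms can collide or lose their weight at any scale, and the ratios must be bounded uniformly over all of these degeneracies. We do this by changing coordinates from atoms and weights to moments.

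### 1.3 Outline of Paper

Section 2 describes the prior in moment coordinates and states the doubling inequality. Section 3 gives the rate for conservative $N$ and the matching lower bound. Section 4 treats fixed $N$. The longer proofs are collected in the Appendix.

## 2. THE PRIOR IN MOMENT COORDINATES

### 2.1 The Density of the Moments

Let $\mathcal G_N$ be the law of $\mu=\sum_{j\le N}w_j\delta_{Z_j}$ with iid Gamma$(a)$ weights. Then $\mu/\mu(\Re)\sim\mathcal P_N$, independently of $\mu(\Re)\sim\text{Gamma}(\alpha)$. Write
$$M_l(\mu)=\int y^l\,d\mu,\qquad M^{(m)}=(M_0,\dots,M_{m-1}),\qquad D_k(\mu)=\det(M_{i+j})_{0\le i,j<k}.$$
For a polynomial $q=\sum q_ly^l$ and a vector $\delta$, let $\langle q,\delta\rangle=\sum q_l\delta_l$.

By Gauss quadrature, $\pi\mapsto M=M^{(2k)}(\pi)$ maps the measures with $k$ atoms bijectively onto the vectors with positive definite Hankel matrix. The atoms are the eigenvalues of the form $\langle yq^2,M\rangle$ relative to $\langle q^2,M\rangle$ on polynomials of degree less than $k$.

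**Lemma 1.** *Let $\pi=\sum_{j\le k}w_j\delta_{y_j}$ consist of $k$ specified atoms of $\mu\sim\mathcal G_N$. Then $M^{(2k)}(\pi)$ has density*
$$\frac{k!}{D_k(\pi)^2}\prod_{j=1}^k\frac{w_j^ae^{-w_j}h(y_j)}{\Gamma(a)}. \tag{2}$$

*Proof.* We have $D_k(\pi)=\prod w_j\prod_{i<j}(y_j-y_i)^2$. The Jacobian of the moment map is a confluent Vandermonde determinant, equal in absolute value to $\prod w_j\prod_{i<j}(y_j-y_i)^4$. Hence $\prod(dw_j\,dy_j/w_j)=dM/D_k^2$. □

This Jacobian is essentially the one behind the tridiagonal matrix models of Dumitriu and Edelman (2002). For $a\le1$, the factor $\binom Nkk!/\Gamma(a)^k$ lies between $C^{-k}$ and $C^k$, with $C$ depending only on $\alpha$. Thus, for large $N$, the prior is governed by $D_k^{-2}$. This is nearly constant along the moments that the data can resolve, however the atoms are arranged.

### 2.2 The Doubling Inequality

**Theorem 1.** *Assume (1) and let $0<\kappa<1$. There are $\eta_0$ and $C$, depending only on $\kappa,\alpha,b,L_0,L$, with the following property. If $\eta\le\eta_0$, $\log(1/\eta)\le N<\infty$, $Q_0\in\mathcal Q(d)$ and $k=\min\{d,r(1/\eta)\}$, then*
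$$\mathcal P_N\{\rho\le\eta\}\le C^k\,\mathcal P_N\{\rho\le\kappa\eta\}. \tag{3}$$

In words, the prior behaves near $f_0$ like Lebesgue measure in $O(k)$ dimensions. No separation of the atoms of $Q_0$ is assumed, and no lower bound on their weights.

## 3. RATES OF ESTIMATION FOR CONSERVATIVE $N$

**Theorem 2.** *Assume (1). There are $C,c>0$, depending only on $\alpha,b,L_0,L$, with the following property. Let $n\ge16$, $\log n\le N\le\infty$, $1\le d\le\infty$ and $k=\min\{d,r(n)\}$. Then for every $Q_0\in\mathcal Q(d)$,*
$$E_0\,\Pi_n\{n\rho^2>x\}\le Ce^{-cx},\qquad x\ge Ck.$$
*Consequently*
$$\sup_{Q_0\in\mathcal Q(d)}E_0\int\rho(Q)^2\,\Pi_n(dQ)\le\frac Cn\min\Big\{d,\frac{\log n}{\log\log n}\Big\}.$$

By convexity of $\rho^2$, the same risk bound holds for the posterior mean density. No estimator has a better rate.

**Theorem 3.** *There is $c=c(L_0)>0$ such that, for all $n\ge16$, all $1\le d\le\infty$ and every density estimator $\hat f$,*
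$$\sup_{Q_0\in\mathcal Q(d)}E_0\|\hat f^{1/2}-f_0^{1/2}\|_2^2\ge c\min\{d,r(n)\}/n.$$

Lower bounds of this type are known for unbounded complexity (Polyanskiy and Wu 2021; Kim and Guntuboyina 2022). We include a short proof because we need the dependence on $d$.

REMARK 1. For boundedly supported normal location mixtures, Theorems 2 and 3 answer the density question of IJS in Hellinger distance. Unbounded complexity does slow the rate, by exactly the factor $\sqrt{\log n/\log\log n}$. Since $\rho$ dominates the Kolmogorov distance, Theorem 2 also gives their $n^{-1/2}$ rate for the distribution function, uniformly over $\mathcal Q(d)$, when $d$ is fixed and $N\ge\log n$.

REMARK 2. The Dirichlet process is inconsistent for the number of components (Miller and Harrison 2014). Theorem 2 shows that it has the complementary virtue of exact minimax adaptation. This recalls the conflict between BIC and AIC described by Yang (2005), and IJS did observe that their procedure tended to side with AIC.

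## 4. RATES OF ESTIMATION FOR FIXED $N$

When $N$ is fixed, the factors $w_j^a$ in (2) matter. Suppose that $m$ atoms of $Q_0$ form a cluster of width $\lambda$, and that the data resolve moments to accuracy $\lambda^{2m}$. A further atom can sit inside the cluster, at prior cost $\lambda$. It can also sit far away with weight $\lambda^{2m}$, at prior cost $\lambda^{2ma}$. If $2ma>1$ the prior prefers the first position by a power of $n$, and the posterior overlooks a distant atom that the data could detect. The next theorem shows that over $\mathcal Q(N)$ this mechanism determines the threshold.

**Theorem 4.** *Fix $N\ge2$. Assume (1), and assume that $H$ is supported on $[-L,L]$.*

*(a) If $2\alpha(N-1)<N$, then*
$$\sup_{Q_0\in\mathcal Q(N)}E_0\int\rho^2\,d\Pi_n=O(1/n).$$

*(b) If $2\le d\le N$ and $2\alpha(d-1)>N$, then there are $c>0$ and $Q_0=Q_{0,n}\in\mathcal Q(d)$ such that*
$$E_0\,\Pi_n\{\rho^2\le c\log n/n\}\to0.$$

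Thus the critical value over $\mathcal Q(N)$ is $\alpha/N=1/(2N-2)$. For large $N$ this is far below the value $1/2$ that Rousseau and Mengersen (2011) found to govern a fixed $Q_0$. The choice $\alpha=1$ loses a logarithm for every fixed $N\ge3$. The uniform prior, $\alpha=N$, loses it already over $\mathcal Q(2)$.

REMARK 3. For $N$-atomic distributions on a compact interval, $W_1(Q,Q_0)\le C\|M^{(2N)}(Q-Q_0)\|^{1/(2N-1)}$ (Wu and Yang 2020). The moment distance is $O(\rho)$. So in case (a) the posterior estimates $Q_0$ itself at the rate $n^{-1/(4N-2)}$, which is minimax (Heinrich and Kahn 2018).

REMARK 4. Theorem 4 leaves open the case $2\alpha(N-1)=N$, and the smaller classes $\mathcal Q(d)$ with $2\alpha(d-1)\le N<2\alpha(N-1)$. We have not treated unknown variances, unbounded $Q_0$ or multivariate data.

## APPENDIX: PROOFS

### A.1 Preliminary Estimates

Constants $C,c$ may change from line to line. They depend only on $\alpha,b,L_0,L$ unless we say otherwise, and $\eta$ is always sufficiently small.

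Let $\psi_l$ be the orthonormal Hermite polynomials for $\phi$. For a polynomial $q$, let $\tilde q$ be the polynomial with $\int\tilde q(x)\phi(x-y)\,dx=q(y)$. Thus $\tilde q=\sqrt{l!}\,\psi_l$ when $q=y^l$. Put $\|g\|_0^2=\int g^2/f_0$, so that $\rho(\mu)\le\|f_\mu-f_0\|_0$.

We have
$$\int\psi_l^2(x)\phi(x-t)\,dx=\sum_i\binom li\frac{t^{2i}}{i!}\le e^{2|t|\sqrt l},$$
and hence $\|\psi_l\|_{L^2(f_0)}\le e^{L\sqrt l}$. Using $1/f_0(x)\le C(e^{Lx}+e^{-Lx})/\phi(x)$ and completing the square, we also get
$$\|\phi^{(l)}(\cdot-y)\|_0\le C\sqrt{l!}\exp\{y^2/2+L|y|+(|y|+L)\sqrt l\}.$$
Let $\phi[\zeta_0,\dots,\zeta_l]$ be the divided difference of $y\mapsto\phi(\cdot-y)$. It is an average of $l$th derivatives divided by $l!$, so
$$\sqrt{l!}\,\|\phi[\zeta_0,\dots,\zeta_l]\|_0\le\begin{cases}e^{C\sqrt{l+1}}&\text{if all }|\zeta_i|\le L,\\ C^{l+1}\exp(\max_i\zeta_i^2)&\text{always.}\end{cases} \tag{4}$$
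This remains true if $f_0$ is replaced in the norm by any $f_\mu$ with $\mu[-L,L]\ge c$.

Next let $q$ be monic of degree $m$ with zeros in $[-L,L]$. If $|\delta_l|\le T\sqrt{l!}$ for $l\le m$, then
$$|\langle q,\delta\rangle|\le T\sum_i\binom miL^i\sqrt{(m-i)!}\le T\sqrt{m!}\,e^{L\sqrt m}. \tag{5}$$

**Lemma 2.** *Let $\rho(\mu)\le\eta$, and let $\bar\mu$ be the restriction of $\mu$ to $[-B,B]$, where $B=L+2\sqrt{\log(1/\eta)}$. Then $\mu\{|y|>B\}\le8\eta^2$, and for $\deg q\le5r(1/\eta)$,*
$$\Big|\int q\,d(\bar\mu-Q_0)\Big|\le C\eta\,\|\tilde q\|_{L^2(f_0)}. \tag{6}$$

*Proof.* Since $\int_{|x|>B}f_0\le\eta^2$, we have $\frac12\mu\{|y|>B\}\le\int_{|x|>B}f_\mu\le4\eta^2$. So $g=\sqrt{f_{\bar\mu}}-\sqrt{f_0}$ has $\|g\|_2\le4\eta$. The integral in (6) equals $\int\tilde q\,(2g\sqrt{f_0}+g^2)$, and the first term is handled by Cauchy–Schwarz.

For the second term normalize $\|\tilde q\|_{L^2(f_0)}=1$. Some $|y|\le L$ has $\int\tilde q^2\phi(\cdot-y)\le1$. Expand $\tilde q$ in the $\psi_l(\cdot-y)$, and use $|\psi_l(v)|\le(|v|+\sqrt l)^l/\sqrt{l!}$ together with $t^l/\sqrt{l!}\le\theta^{-l/2}e^{\theta t^2/2}$ for small $\theta$. This gives $|\tilde q(x)|\le C^{1+\deg q}e^{x^2/100}$. By Hölder's inequality,
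$$\int e^{x^2/100}g^2\le\|g\|_2^{3/2}\Big(\int e^{x^2/25}(f_{\bar\mu}+f_0)\Big)^{1/4}\le C\eta^{3/2}e^{B^2/92}\le\eta^{4/3}.$$
Finally $C^{\deg q}=\eta^{-o(1)}$. □

Taking $q=L^2-y^2$ shows that $\mu[-L,L]\ge c$. Combining (5) and (6), for $q$ monic of degree $m\le5r(1/\eta)$ with zeros in $[-L,L]$,
$$\Big|\int q\,d(\bar\mu-Q_0)\Big|\le e^{C_1\sqrt{m+1}}\,\eta\sqrt{m!}. \tag{7}$$

The first part of the next lemma adapts an argument of Jia, Polyanskiy and Wu (2023).

**Lemma 3.** *If $\rho(Q)\le\eta$, then $\int f_0^2/f_Q\le1+C_2\eta^2$. Consequently, for any set $A$ and any test $\varphi$,*
$$E_0\Pi_n(A)\le E_0\varphi+e^{-C_2n\eta^2}+e^{2C_2n\eta^2}\,\frac{\int_AE_Q(1-\varphi)\,\mathcal P_N(dQ)}{\mathcal P_N\{\rho\le\eta\}}. \tag{8}$$

*Proof.* Let $R=f_0/f_Q$. We must bound $\int f_Q(R-1)^2$ by a multiple of $\rho^2=\int f_Q(\sqrt R-1)^2$. This is immediate on any set where $R$ is bounded.

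The function $x+(\log f_Q)'(x)$ is a posterior mean. It is nondecreasing, and it is bounded at $x=0$ because $Q[-L,L]\ge c$. Hence $(\log R)'\le C_3$ for $x\ge0$, and $(\log f_0R)'\le-1$ for $x\ge x_0=L+C_3+1$. Choose a constant $R_0\ge4e^{C_3}$ exceeding $R$ on $[-x_0,x_0]$. Let $x_1$ be the first positive point with $R=R_0$, if there is one.

Then $\int_{x_1}^\infty f_0R\le R_0f_0(x_1)$. On $[x_1-1,x_1]$ we have $R\ge4$ and $f_0\ge f_0(x_1)$, so $\rho^2\ge f_0(x_1)/4$. This controls the positive part of $\{R>R_0\}$, and the negative part is symmetric.

For (8), let $\mathcal L$ be the average of $\prod(f_Q/f_0)(X_i)$ under the prior conditioned on $\{\rho\le\eta\}$. Jensen's inequality gives $E_0\mathcal L^{-1}\le e^{C_2n\eta^2}$. Thus $\mathcal L\ge e^{-2C_2n\eta^2}$ except with probability $e^{-C_2n\eta^2}$. Now apply Fubini's theorem to the numerator of the posterior. □

### A.2 Proof of Theorem 1

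Put $\Phi_t(\mu)=\int_{|y|>t}e^{y^2}d\mu$. Along with (3) we prove that, for $t\ge L+1$,
$$\mathcal P_N\{\rho\le\eta,\ \Phi_t>\kappa\eta\}\le C^ke^{-bt^2/2}\,\mathcal P_N\{\rho\le\kappa\eta\}. \tag{9}$$
We also prove that $\mathcal P_N\{\rho\le\kappa\eta\}$ is bounded below, for each fixed $\eta$, uniformly in $Q_0$ and $N$. In this subsection constants may depend on $\kappa$.

*Step 1: the resolved moments.* Let $p_j$ be the monic orthogonal polynomials of $Q_0$, and let $\gamma_j=\int p_j^2dQ_0$. Their zeros lie in $[-L_0,L_0]$, and $\gamma_{j+1}\le L^2\gamma_j$. If $Q_0$ has exactly $j$ atoms, $p_j$ vanishes on them and $\gamma_j=0$. Write $D_j=D_j(Q_0)=\prod_{i<j}\gamma_i$ and $\omega_j=\eta\sqrt{(2j)!}$. Define
$$u=\min\{j:\gamma_j\le\omega_je^{K_0\sqrt{j+1}}\},\qquad s=\min\{j:\gamma_j\le\omega_je^{-K_1\sqrt{j+1}}\}.$$
Here $K_0$ is chosen so that $\varepsilon_i=e^{(C_1-K_0/2)\sqrt{i+1}}$ satisfies $\sum\varepsilon_i^2\le1/2$. The constant $K_1$ is chosen in Step 4. Then $1\le u\le s\le\min\{d,2r(1/\eta)\}$. In particular we may assume that $a\le1$, $2as\le1/2$ and $2s\le N$. Put $\Lambda=e^{\sqrt s}$.

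For $i\le j$ we have $(2j/e)^{j-i}\le\omega_j/\omega_i\le(2j)^{j-i}$. If $u<s$, comparing $\gamma_{s-1}$ with $\gamma_u$ gives $\{2(s-1)/(eL^2)\}^{s-1-u}\le\Lambda^C$. It follows that
$$(s-u)\log(2s)\le C\sqrt s,\qquad\omega_s\le\Lambda^C\omega_u,\qquad\gamma_j\le\Lambda^C\omega_s\quad(u\le j\le s). \tag{10}$$
For $i<s$, the definition of $s$ and a comparison of $\gamma_i$ with $\gamma_{s-1}$ give
$$\gamma_i\ge\Lambda^{-C}\omega_i\max\Big\{1,\Big(\frac{2(s-1)}{eL^2}\Big)^{s-1-i}\Big\},\qquad\gamma_i\ge C^{-s}\omega_s. \tag{11}$$
We can afford to lose a factor $\Lambda^C$ in $O(\sqrt s)$ directions, but only a constant in the others. The next step provides this precision.

*Step 2: two ellipsoids.* Let $m=2s$, and let $I$ denote Hermite interpolation in $y$ at the zeros of $p_s^2$. For $\delta\in\Re^m$ put $g_\delta(x)=\langle I\phi(x-\cdot),\delta\rangle$. Then $\int\tilde q\,g_\delta=\langle q,\delta\rangle$ for $\deg q<m$. Define
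$$\mathcal E=\{\delta:\|g_\delta\|_0\le\eta\},\qquad\mathcal E_+=\{\delta:|\langle q,\delta\rangle|\le\eta\|\tilde q\|_{L^2(f_0)}\text{ for }\deg q<m\},$$
and let $\mathcal R$ be the box $\{|\delta_l|\le\eta\sqrt{l!}\}$. Newton's form of $I$, with (4) and (5), gives the first inclusion in
$$\Lambda^{-C}\mathcal R\subset\mathcal E\subset\mathcal E_+\subset\Lambda^C\mathcal R. \tag{12}$$
The second is Cauchy–Schwarz, and the third follows by taking $q=y^l$. We claim that the volumes satisfy
$$|\mathcal E_+|\le C^s|\mathcal E|. \tag{13}$$

Write $g_\delta=\sum_l\delta_lg_l/\sqrt{l!}$, so that $\int\psi_ig_l=1\{i=l\}$. Then
$$(|\mathcal E_+|/|\mathcal E|)^2=\det\Big(\int\psi_i\psi_jf_0\Big)\det\Big(\int g_ig_j/f_0\Big).$$
Let $X$ be an $m\times m$ Hermitian matrix with density proportional to $e^{-\operatorname{tr}X^2/2}$. Its eigenvalues have density $\det(\psi_i(x_j))^2\prod\phi(x_j)/m!$. Put
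$$F=\prod_j\frac{f_0(x_j)}{\phi(x_j)},\qquad G=\frac{\det(g_i(x_j))}{\det(\psi_i(x_j))\prod\phi(x_j)}.$$
By Andréief's identity, the two determinants above equal $EF$ and $E(G^2/F)$, and $EG=1$.

The $g_i$ span the functions $\phi(x)e^{xz}$ and $x\phi(x)e^{xz}$, where $z$ runs over the zeros of $p_s$. The Harish-Chandra–Itzykson–Zuber formula (Itzykson and Zuber 1980) states that $\det(e^{x_iz_j})$, divided by the two Vandermonde determinants, is a constant times $\int e^{\operatorname{tr}(XUZU^*)}dU$. Here $dU$ is Haar measure on the unitary group and $Z=\operatorname{diag}(z_j)$. Letting the $z_j$ coalesce in pairs shows that $G$ is a multiple of this integral, and the multiple is positive since $EG=1$.

Hence $\log G$ is $L\sqrt m$-Lipschitz in the Hilbert–Schmidt norm. So is $\log F$, because $\log(f_0/\phi)$ is $L$-Lipschitz. A $\ell$-Lipschitz function $Y$ of a standard Gaussian vector satisfies $Ee^Y\le e^{EY+\ell^2/2}$. Therefore
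$$EF\cdot E(G^2/F)\le\exp\{2E\log G+5L^2m\}\le e^{5L^2m},$$
which proves (13).

We will also use a standard fact about a symmetric convex body $\mathcal K\subset\Re^m$. If $P$ is the orthogonal projection with kernel $V$, then
$$2^{-m}|\mathcal K\cap V|\,|P\mathcal K|\le|\mathcal K|\le|\mathcal K\cap V|\,|P\mathcal K|. \tag{14}$$
The left side follows from $\mathcal K\supset\frac12\mathcal K+\frac12(\mathcal K\cap V)$, and the right side from Brunn's theorem.

Set
$$\mathcal A=|\mathcal E|\,D_s^{-2}\,\omega_s^\alpha.$$
We show that the $\mathcal G_N$-masses of both balls equal $\mathcal A$ up to a factor $C^s$.

*Step 3: the upper bound.* Let $\rho(\mu)\le\eta$. By (7) and the inequality $(i+j)!^2\le(2i)!(2j)!$, for $i,j<u$ we have
$$\Big|\int p_ip_j\,d(\bar\mu-Q_0)\Big|\le\varepsilon_i\varepsilon_j\sqrt{\gamma_i\gamma_j}.$$
Thus
$$\tfrac12\int q^2dQ_0\le\int q^2d\bar\mu\le\tfrac32\int q^2dQ_0,\qquad\deg q<u. \tag{15}$$
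Also by (7),
$$\int p_u^2\,d\bar\mu\le e^{C\sqrt u}\omega_u, \tag{16}$$
with $C$ independent of $\kappa$. Putting $v=\min(p_u^2,1)$, we obtain $\int v\,d\mu\le\theta:=\Lambda^C\omega_s$.

We now select $u$ atoms that carry a large part of $D_u(\bar\mu)$. By the Cauchy–Binet formula, $D_u(\mu_S)/D_u(\bar\mu)$ is a probability distribution on the sets $S$ of $u$ atoms of $\bar\mu$. An atom $(w,y)$ belongs to $S$ with probability $w\sup_{\deg q<u}q(y)^2/\int q^2d\bar\mu$. Let $K(y)=\sum_{i<u}p_i(y)^2/\gamma_i$. By (15), this probability is at most $\tau=\min\{1,2wK(y)\}$, and $wK(y)\le3/2$. Define
$$\chi(w,y)=(e/\tau)^\tau\,1\{wK(y)\le3/2\}\quad\text{for }|y|\le B,\qquad\chi=1\quad\text{for }|y|>B.$$
By subadditivity, the entropy of $S$ is at most $\sum\tau\log(e/\tau)$, summed over the atoms of $\bar\mu$. The most likely set has probability at least the exponential of minus the entropy. Since $\chi\le e$, its atoms $\pi=\mu_S$ satisfy
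$$D_u(\pi)^{-2}\le C^uD_u^{-2}\prod_{j\notin S}\chi(w_j,Z_j)^2.$$

Let $P$ project onto the first $2u$ coordinates. Given the other atoms, (6) confines $M^{(2u)}(\pi)$ to a translate of $C\,P\mathcal E_+$. Sum over $S$, apply Lemma 1, and bound the indicator of $\int v\,d\mu\le\theta$ by $e\prod_{j\notin S}e^{-w_jv(Z_j)/\theta}$. This gives
$$\mathcal G_N\{\rho\le\eta\}\le C^u\,|P\mathcal E_+|\,D_u^{-2}\,\big(E[\chi^2e^{-wv(Z)/\theta}]\big)^{N-u}, \tag{17}$$
where $(w,Z)$ is a single atom.

The Gamma$(a)$ density is at most $Ca/w$, and $\int_0^1\{(e/\tau)^{2\tau}-1\}\,d\tau/\tau<\infty$. Hence $E(\chi^2-1)_+\le Ca$. Applying Hölder's inequality to the $u$ factors of $p_u$,
$$Ee^{-wv(Z)/\theta}\le\theta^a\int v^{-a}dH\le\theta^a\sup_z\int\min(|y-z|,1)^{-2au}H(dy)\le\theta^a(1+Cau).$$
Since $\theta^a\ge\eta^a\ge e^{-\alpha}$, the last factor of (17) is at most $C^u\theta^\alpha$. The same bound holds with exponent $N-u-1$.

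By (10) and (12), the section of $\mathcal E_+$ by the kernel of $P$ contains a cube of side $\Lambda^{-C}\omega_s$. Thus (13) and (14) give $|P\mathcal E_+|\le C^s|\mathcal E|\,\omega_s^{-2(s-u)}$. By (10), $D_s\le C^sD_u\,\omega_s^{s-u}$. Therefore
$$\mathcal G_N\{\rho\le\eta\}\le C^s\mathcal A. \tag{18}$$

Now add the condition $\Phi_t>\kappa\eta$. If an atom of $\pi$ has $|y|>t$, then (1) and (2) supply an extra factor $Ce^{-bt^2}$. Otherwise, bound the indicator of the new condition by
$$\sum_{j\notin S}\min\{1,w_je^{Z_j^2}/(\kappa\eta)\}\,1\{|Z_j|>t\}.$$
Since $v=1$ on $\{|y|>t\}$, each term replaces one factor in (17) by at most
$$Ca\int_{|y|>t}\{1+y^2+\log(\theta/\kappa\eta)\}\,H(dy)\le C^sa\,e^{-bt^2/2}.$$
There are at most $N$ terms, and $Na=\alpha$. So
$$\mathcal G_N\{\rho\le\eta,\ \Phi_t>\kappa\eta\}\le C^se^{-bt^2/2}\mathcal A. \tag{19}$$

*Step 4: the lower bound.* Put $\bar\gamma_j=\gamma_j$ for $j<s$, and $\bar\gamma_s=\omega_s$. For a large constant $K_2$, let $\mathcal D$ be the set of $\delta\in\Re^{2s}$ such that
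$$|\langle y^\iota p_ip_j,\delta\rangle|\le\Lambda^{-K_2}\sqrt{\bar\gamma_i\bar\gamma_j} \tag{20}$$
for all $\iota\in\{0,1\}$ and $i,j\le s$ with $\iota+i+j<2s$. We first show that
$$|\mathcal E\cap\mathcal D|\ge C^{-s}|\mathcal E|. \tag{21}$$

On $\mathcal E$, the left side of (20) is at most $\Lambda^C\sqrt{\omega_i\omega_j}$, by (5) and (12). So (11) gives $\Lambda^{-C}\mathcal E\subset\mathcal D$. It also gives an index $0\le i_0<s$, with $s-i_0\le C\sqrt s$, such that (20) holds on all of $\mathcal E$ whenever $\min(i,j)<i_0$. For bounded $s$ take $i_0=0$.

By the three-term recurrence, each $p_i$ with $i_0\le i\le s$ is a combination of $p_{i_0}$ and $p_{i_0+1}$, with polynomial coefficients of degree at most $s-i_0$. The remaining polynomials in (20) therefore span a space of dimension $O(\sqrt s)$. Its annihilator $V$ has codimension $O(\sqrt s)$ and satisfies $\mathcal E\cap V\subset\mathcal D$. Applying (14) to $\mathcal E\cap\mathcal D$ and to $\mathcal E$ proves (21).

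Next let $\Upsilon(y)=e^{y^2}(|y|+L+1)^{2s}$ and $\vartheta=K_3^{-s}\omega_s$. Take any $\delta\in\frac\kappa2(\mathcal E\cap\mathcal D)$ and any measure $\nu$ with $\int\Upsilon\,d\nu\le\vartheta$. For large $K_3$, (11) shows that $\vartheta\le1$ and that $\delta'=\delta-M^{(2s)}(\nu)$ lies in $\mathcal D$.

By (20), for $\deg q<s$, both $|\langle q^2,\delta'\rangle|$ and $|\langle yq^2,\delta'\rangle|$ are at most $s\Lambda^{-K_2}\int q^2dQ_0$. For large $K_2$, the vector $M^{(2s)}(Q_0)+\delta'$ is therefore the moment vector of a measure $\pi$ with $s$ atoms in $[-L,L]$, and
$$\tfrac12\int q^2dQ_0\le\int q^2d\pi\le2\int q^2dQ_0,\qquad\deg q<s. \tag{22}$$
Thus $D_s(\pi)\le2^sD_s$. Applying (22) to the monic polynomial that vanishes at all but one atom shows that every weight of $\pi$ is at least $C^{-s}\omega_s$. Choose $K_3$ so that this exceeds $\vartheta$.

On the atoms of $\pi$, the polynomial $p_s$ agrees with some $q$ of degree less than $s$. Since $p_s$ is orthogonal to $q$ under $Q_0$, we have $\int p_s^2d\pi=\langle p_sq,\delta'\rangle$. Expanding $q$ in the $p_i$ and using Cauchy–Schwarz and (22),
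$$\int p_s^2\,d\pi\le2\sum_{i<s}\langle p_sp_i,\delta'\rangle^2/\gamma_i\le2s\Lambda^{-2K_2}\omega_s.$$
If $z_1,\dots,z_s$ are the zeros of $p_s$, the remainder formula for $I$ reads
$$f_{\pi+\nu}-f_0-g_\delta=\int p_s(y)^2\,\phi[z_1,z_1,\dots,z_s,z_s,y]\,(\pi+\nu-Q_0)(dy).$$
By (4), the norm of this function is at most
$$\big\{\Lambda^{C'}(\gamma_s+2s\Lambda^{-2K_2}\omega_s)+C'^s\vartheta\big\}\big/\sqrt{(2s)!},$$
where $C'$ depends only on $L$. This is at most $\kappa\eta/2$ if we take $K_1$ and $K_2$ large, and then $K_3$ large. Hence $\rho(\pi+\nu)\le\kappa\eta$.

Now let $\nu$ consist of $N-s$ atoms of $\mu\sim\mathcal G_N$, and put $\alpha'=a(N-s)$. Dirichlet's integral and Jensen's inequality give
$$\Pr\Big\{\int\Upsilon\,d\nu\le\vartheta\Big\}\ge\frac{e^{-\vartheta}\vartheta^{\alpha'}}{\Gamma(\alpha'+1)}\,E\prod_j\Upsilon(Z_j)^{-a}\ge C^{-s}\omega_s^\alpha.$$
Different choices of the $s$ labels of $\pi$ give disjoint events, since these are the atoms with weight above $\vartheta$. Each of these weights is at least $\eta^2$, so $w_j^a\ge e^{-2\alpha}$, and their sum is at most 2. Lemma 1 and (21) now give
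$$\mathcal G_N\{\rho\le\kappa\eta\}\ge C^{-s}\mathcal A. \tag{23}$$

*Step 5: normalization.* If $Q=\mu/\mu(\Re)$, then $\rho(\mu,Q)=|\mu(\Re)^{1/2}-1|\le\rho(\mu)$. By independence of $Q$ and $\mu(\Re)$,
$$c\eta\,\mathcal P_N\{\rho\le\eta/2\}\le\mathcal G_N\{\rho\le\eta\}\le C\eta\,\mathcal P_N\{\rho\le2\eta\}. \tag{24}$$
The left inequality persists with the condition $\Phi_t>2\kappa\eta$ added on the left and $\Phi_t>\kappa\eta$ added in the middle. Apply (18), (19) and (23) with $(2\eta,\kappa/4)$ in place of $(\eta,\kappa)$. This yields (3) and (9). The uniform lower bound follows from (12), (23) and $s\le2r(1/\eta)$. □

### A.3 Proof of Theorem 2

**Lemma 4.** *For $t\ge L+1$, the set $\mathcal U$ of measures on $[-t,t]$ with $\rho\le2\eta$ can be covered by $\exp\{C_4(\min\{d,r(1/\eta)\}+t^2)\}$ sets of $\rho$-diameter at most $\eta/100$.*

*Proof.* Define $u$, $\omega_u$ and $B$ at level $2\eta$. Let $m=2u+\lceil K(u+t^2)\rceil$ for a large constant $K$. We claim that two members $\mu,\mu'$ of $\mathcal U$ with the same $M^{(m)}$ satisfy $\rho(\mu,\mu')\le\eta/200$. Taylor expansion and (4) give
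$$\rho(\mu,\mu')\le\sum_{l\ge m}C^l\,|M_l(\mu-\mu')|/\sqrt{l!}.$$
Suppose that $t\le B$. Divide $y^l$ by $p_u^2$. The remainder has the same integral under both measures, and the quotient is at most $2^lt^{l-2u}$ in absolute value on $[-t,t]$. By (16) and $l!\ge(2u)!(l-2u)!$, the sum is at most
$$\eta\,C^u\sum_{i\ge m-2u}(Ct)^i/\sqrt{i!}\le\eta/200.$$
If $t>B$, use $|M_l(\mu-\mu')|\le4t^l$ instead. The sum is then at most $e^{-m}\le\eta/200$. This proves the claim.

The set $\mathcal C=M^{(m)}(\mathcal U)$ is convex. By a volume argument it is covered by $(1+4/\epsilon)^m$ translates of $\frac\epsilon2(\mathcal C-\mathcal C)$. If $\mu$ and $\mu'$ fall in the same translate, there are $\mu_1,\mu_2\in\mathcal U$ such that $(\mu+\epsilon\mu_1)/(1+\epsilon)$ and $(\mu'+\epsilon\mu_2)/(1+\epsilon)$ have the same $M^{(m)}$. By convexity of $\rho^2$, these lie within $4\eta\sqrt\epsilon$ of $\mu$ and $\mu'$ respectively. Take $\epsilon$ to be a small constant. □

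To prove the theorem we may assume that $n$ is large. Suppose first that $N<\infty$. For $n^{-1/2}\le\eta\le\eta_0$, consider the shell $A=\{\eta/2<\rho\le\eta\}$. Put $x=n\eta^2$ and $t^2=\max\{(L+1)^2,c_1x\}$.

If $Q\in A$ and $\Phi_t(Q)\le\kappa\eta$, then by (4), deleting the part of $Q$ outside $[-t,t]$ moves it by at most $C\kappa\eta$. For small $\kappa$, Lemma 4 therefore covers these $Q$ by $e^{C_4(k+t^2)}$ Hellinger balls of radius $\eta/4$ centered in $A$. Each ball can be tested against $f_0$ with both error probabilities at most $e^{-c_0x}$, for a universal $c_0$ (Ghosal, Ghosh and van der Vaart 2000, Section 7). Let $\varphi$ be the maximum of these tests, and take $c_1=c_0/(2C_4)$, which does not depend on $\kappa$.

Apply (8) at radius $\kappa\eta$, together with (3) and (9):
$$E_0\Pi_n(A)\le C^ke^{-c_0x/2}+e^{-C_2\kappa^2x}+C^ke^{2C_2\kappa^2x}\big(e^{-c_0x}+e^{-bc_1x/2}\big).$$
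For a small fixed $\kappa$ and $x\ge Ck$, this is at most $Ce^{-cx}$. The bound can be summed over dyadic shells.

It remains to treat $\{\rho>\eta_0/2\}$. On this set the Kolmogorov distance between the laws with densities $f_Q$ and $f_0$ is bounded below, uniformly in $Q_0$. Otherwise, by compactness of $\mathcal Q(\infty)$ and the continuity theorem, there would be sequences $Q$ and $Q_0$ with a common weak limit. Scheffé's lemma would then give $\rho\to0$.

The Dvoretzky–Kiefer–Wolfowitz inequality thus provides a test with errors at most $2e^{-cn}$. Apply (8) at a small fixed radius, where the prior mass is uniformly bounded below. This gives $E_0\Pi_n\{\rho>\eta_0/2\}\le Ce^{-cn}$, which suffices because $\rho^2\le2$.

Finally, the likelihood and $\rho$ are bounded and weakly continuous in $Q$. Since the constants do not depend on $N$, the case $N=\infty$ follows from $\mathcal P_N\Rightarrow\mathcal P_\infty$ and Fatou's lemma. □

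### A.4 Proof of Theorem 3

Two point masses at distance $cn^{-1/2}$ give the lower bound $c/n$. So we may assume that $k=\min\{d,\lfloor\epsilon r(n)\rfloor\}\ge2$, where $\epsilon$ is a small constant.

Let $Q_0$ be uniform on the points $y_i=L_0i/k$, $1\le i\le k$, and let $\sigma=\sum v_i\delta_{y_i}$ with $\sum v_i=0$. If $q_i$ is the $i$th Lagrange polynomial, then
$$|v_i|=\Big|\int\tilde q_if_\sigma\Big|\le k^{Ck}\|f_\sigma\|_0.$$
For small $\epsilon$, the bound $\|f_\sigma\|_0^2\le k/n$ therefore implies $|v_i|\le1/(2k)$. In that case $Q_0+\sigma\in\mathcal Q(d)$ and $|f_\sigma|\le f_0/2$.

On this Euclidean ball of dimension $k-1$, both the Kullback–Leibler divergence and the squared Hellinger distance are comparable to $\|\cdot\|_0^2$. Assouad's lemma, applied to a cube of side $cn^{-1/2}$, gives the bound $c(k-1)/n$. □

### A.5 Proof of Theorem 4

Constants may now depend on $N$. For measures of bounded mass on $[-L,L]$, Cauchy–Schwarz gives $|M_l(\mu-Q_0)|\le C_l\,\rho(\mu)$. Conversely, if $Q$ and $Q_0$ have at most $N$ atoms each, Newton interpolation at their atoms and (4) give $\rho(Q)\le C\|M^{(2N)}(Q-Q_0)\|$. This equivalence appears in Doss, Wu, Yang and Zhou (2023).

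*Part (a).* It suffices to prove (3) with a constant in place of $C^k$, together with a uniform lower bound on the prior mass of a ball of fixed radius. The proof of Theorem 2 then applies with $t=L+1$, since $\Phi_t=0$.

Represent $Q$ as the spectral measure of an $N\times N$ Jacobi matrix $J$, with diagonal entries $\xi_j$ and squared off-diagonal entries $\beta_j$. Then $M_l=(J^l)_{11}$. Order the coordinates as $\xi_1,\beta_1,\xi_2,\dots,\xi_N$. Expanding $J^l$ over paths shows two things.

1. The moment $M_l$ involves only the first $l$ coordinates, and it is affine in the last of them. If that coordinate is $\xi_{j+1}$ or $\beta_{j+1}$, the slope is $\beta_1\cdots\beta_j$.
2. The derivative of any moment with respect to $\xi_{j+1}$ or $\beta_{j+1}$ is divisible by $\beta_1\cdots\beta_j$.

Let $\Delta_j$ be the discriminant of the characteristic polynomial of the leading $j\times j$ block. We have $\prod W_j=D_N(Q)/\Delta_N$ and $D_N(Q)=\prod\beta_j^{N-j}$. By Lemma 1 and the first fact, the prior is proportional to
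$$\Delta_N^{-a}\prod_jh(y_j)\,d\varpi,\qquad d\varpi=\prod_jd\xi_j\prod_j\beta_j^{a(N-j)-1}d\beta_j.$$

Pad the Jacobi matrix of $Q_0$ with zeros to size $N$, and let $\gamma_j=\beta_1^0\cdots\beta_j^0$ and $\gamma_N=0$. Put $\ell_j=\eta/\max(\gamma_j,\eta)$. Let $\mathcal J(t)$ be the box in which all $\beta_j\ge0$, and $\xi_{j+1}$ and $\beta_{j+1}$ are within $t\ell_j$ of their values at $Q_0$.

By induction, $\beta_1\cdots\beta_j\le C_t(\gamma_j+\eta)$ on $\mathcal J(t)$. By the second fact, the moments there are within $C_t\,t\eta$ of those of $Q_0$, with $C_t$ bounded for $t\le1$.

Conversely, suppose that $J$ is bounded and its moments are within $O(\eta)$ of those of $Q_0$. Then $J\in\mathcal J(C)$, by induction on the coordinates. Indeed, resetting the earlier coordinates to their values at $Q_0$ changes the next moment by $O(\eta)$, and the first fact then bounds the error in the next coordinate. Thus, for suitable $t_0=t_0(\kappa)$ and $t_1$,
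$$\mathcal J(t_0)\subset\{\rho\le\kappa\eta,\ \|J\|\le L\},\qquad\{\rho\le\eta,\ \|J\|\le L\}\subset\mathcal J(t_1).$$
Each factor of $\varpi$ is a doubling measure, so $\varpi(\mathcal J(t_1))\le C\varpi(\mathcal J(t_0))$. Since $\Delta_N$ is bounded, the first inclusion also gives the required lower bound at a fixed radius. It remains to control $\Delta_N^{-a}$.

Let $u\ge1$ be the first index with $\gamma_u<2t_1\eta$, and put $S=\sup_{\mathcal J(t_1)}\Delta_u$. The discriminant $\Delta_j$ has degree at most $2j-2$ in each coordinate, and the coefficient of $\xi_j^{2j-2}$ is $\Delta_{j-1}$.

If a polynomial $P$ in one variable has degree at most $2N-2<1/a$, then factorization and Hölder's inequality show that the average of $|P|^{-a}$ over an interval is at most $C(\sup|P|)^{-a}$. By iteration, the same holds on boxes when the degree bound holds in each variable.

Integrate successively over $\xi_N,\dots,\xi_{u+1}$, whose ranges have length of order one. This replaces $\Delta_N^{-a}$ by $C\Delta_u^{-a}$. For $j<u$, each $\beta_j$ varies by a bounded factor on $\mathcal J(t_1)$, so the box inequality applies to $\Delta_u$. We obtain
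$$\int_{\mathcal J(t_1)}\Delta_N^{-a}\,d\varpi\le CS^{-a}\,\varpi(\mathcal J(t_1)).$$

The proof is complete if $\Delta_N\le CS$ on $\mathcal J(t_0)$. The suprema of a polynomial of bounded degree over comparable boxes are comparable. So we may move $\xi_{u+1},\dots,\xi_N$ into $[T,T+1]$, for a large constant $T$. By continuity we may take all $\beta_j>0$.

Now $J$ has exactly $N-u$ eigenvalues above $T/2$. They carry mass $O(\eta)$, because the monic orthogonal polynomial of degree $u$ for $J$ is at least 1 there and has squared norm $\beta_1\cdots\beta_u=O(\eta)$. Delete them and renormalize. The result has $u$ atoms, and its moments are within $O(\eta)$ of those of $Q_0$. Its Jacobi coordinates therefore lie in the corresponding ranges of $\mathcal J(C)$, so its discriminant is at most $CS$. The other factors of $\Delta_N$ are bounded. This proves (a).

*Part (b).* We show that doubling fails by a power of $n$, and then argue as in Castillo (2008). Let $m=d-1$, so that $2ma>1$. Put $\epsilon=c_*\sqrt{\log n/n}$ and $\lambda=\epsilon^{1/(2m)}$. Let $Q_c$ be uniform on $\{\lambda j/m:1\le j\le m\}$, and take
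$$Q_0=(1-\epsilon)Q_c+\epsilon\,\delta_{L_0}.$$

Suppose that $\mu$ has $N$ atoms and $\rho(\mu)\le c\epsilon$, with $c$ small. After dividing its atoms by $\lambda$, its first $2m$ moments are within $O(\lambda)$ of those of a fixed measure with $m$ atoms. Hence $D_j(\mu)\asymp\lambda^{j(j-1)}$ for $j\le m$. By Cauchy–Binet, some $m$ atoms $\pi$ of $\mu$ have $D_m(\pi)\ge c\lambda^{m(m-1)}$.

Moreover $M_{2m}(\mu)\le C\epsilon$ and $M_{2m+2}(\mu)\ge c\epsilon$. So every atom has $wy^{2m}\le C\epsilon$, and some atom has $|y|\ge c$. That atom is not in $\pi$, since otherwise
$$D_m(\pi)\le C\epsilon D_{m-1}(\mu)=O(\lambda^{m(m-1)+2}).$$
The prior probability of such a distant atom is $O(\epsilon^a)$. Each of the other $N-m-1$ atoms outside $\pi$ meets its constraint with probability at most
$$C\int\min\{1,(\lambda/|y|)^{2ma}\}\,dy\le C\lambda.$$
Given the atoms outside $\pi$, the vector $M^{(2m)}(\pi)$ lies in a cube of side $O(\epsilon)$. By Lemma 1,
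$$\mathcal G_N\{\rho\le c\epsilon\}\le C\epsilon^{2m}\lambda^{-2m(m-1)}\lambda^{N-m-1}\epsilon^a.$$

For a lower bound on a larger ball, let $\nu$ consist of $N-m$ atoms in $[0,\lambda]$ with weights below a small constant. This has probability at least $c\lambda^{N-m}$. For $\|\delta\|_\infty\le\epsilon$, the same rescaling shows that $M^{(2m)}(Q_c-\nu)+\delta$ is the moment vector of a measure $\pi$ with $m$ atoms in $[-2\lambda,2\lambda]$ and weights of order one. Taylor expansion and (4) give $\rho(\pi+\nu)\le C\epsilon$. By Lemma 1,
$$\mathcal G_N\{\rho\le C\epsilon\}\ge c\,\epsilon^{2m}\lambda^{-2m(m-1)}\lambda^{N-m}.$$

By (24), with constants that do not depend on $c_*$,
$$\frac{\mathcal P_N\{\rho\le c\epsilon\}}{\mathcal P_N\{\rho\le C\epsilon\}}\le C\lambda^{2ma-1}.$$
Apply (8) at radius $C\epsilon$ with $\varphi=0$. This gives
$$E_0\Pi_n\{\rho\le c\epsilon\}\le n^{-C'c_*^2}+Cn^{2C'c_*^2}\lambda^{2ma-1},$$
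which tends to zero when $c_*$ is small. □

## REFERENCES

Ascolani, F. (2026). Posterior concentration and adaptation of the mixing measure in Dirichlet process mixtures. arXiv:2606.29109.

Castillo, I. (2008). Lower bounds for posterior rates with Gaussian process priors. *Electron. J. Statist.* **2** 1281-1299.

Doss, N., Wu, Y., Yang, P. and Zhou, H. H. (2023). Optimal estimation of high-dimensional Gaussian location mixtures. *Ann. Statist.* **51** 62-95.

Dumitriu, I. and Edelman, A. (2002). Matrix models for beta ensembles. *J. Math. Phys.* **43** 5830-5847.

Ghosal, S., Ghosh, J. K. and van der Vaart, A. W. (2000). Convergence rates of posterior distributions. *Ann. Statist.* **28** 500-531.

Ghosal, S. and van der Vaart, A. W. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Ann. Statist.* **29** 1233-1263.

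Hairault, A., Robert, C. P. and Rousseau, J. (2022). Evidence estimation in finite and infinite mixture models and applications. arXiv:2205.05416.

Heinrich, P. and Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. *Ann. Statist.* **46** 2844-2870.

Ignatiadis, N. and Kankanala, S. (2026). Compound decisions and empirical Bayes via Bayesian nonparametrics. arXiv:2602.20115.

Ishwaran, H., James, L. F. and Sun, J. (2001). Bayesian model selection in finite mixtures by marginal density decompositions. *J. Amer. Stat. Assoc.* **96** 1316-1332.

Ishwaran, H. and Zarepour, M. (2002). Exact and approximate sum representations for the Dirichlet process. *Canad. J. Statist.* **30** 269-283.

Itzykson, C. and Zuber, J.-B. (1980). The planar approximation. II. *J. Math. Phys.* **21** 411-421.

Jia, Z., Polyanskiy, Y. and Wu, Y. (2023). Entropic characterization of optimal rates for learning Gaussian mixtures. In *Proceedings of the 36th Conference on Learning Theory*.

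Kim, A. K. H. and Guntuboyina, A. (2022). Minimax bounds for estimating multivariate Gaussian location mixtures. *Electron. J. Statist.* **16** 1461-1484.

Miller, J. W. and Harrison, M. T. (2014). Inconsistency of Pitman–Yor process mixtures for the number of components. *J. Mach. Learn. Res.* **15** 3333-3370.

Ohn, I. and Lin, L. (2023). Optimal Bayesian estimation of Gaussian mixtures with growing number of components. *Bernoulli* **29** 1195-1218.

Polyanskiy, Y. and Wu, Y. (2021). Sharp regret bounds for empirical Bayes and compound decision problems. arXiv:2109.03943.

Rousseau, J. and Mengersen, K. (2011). Asymptotic behaviour of the posterior distribution in overfitted mixture models. *J. Royal Statist. Soc., Series B* **73** 689-710.

Wang, X. and Li, Z. (2026). Sharp Hellinger risk of the multivariate Gaussian NPMLE. arXiv:2611.31728.

Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* **48** 1981-2007.

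Yang, Y. (2005). Can the strengths of AIC and BIC be shared? A conflict between model identification and regression estimation. *Biometrika* **92** 937-950.
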